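# Help at a Price: The Computational Cost of Strong Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanneke and Kpotufe showed that source and target samples can together give much faster target rates than either gives alone, and described these rates by a *strong modulus of transfer*. The strong modulus improves on the better single sample only in nonconvex problems, whereas the known efficient implementations are for convex ones. We ask whether strong transfer is computationally harder than ordinary learning: can it be achieved efficiently given an oracle for weighted empirical risk minimization (ERM)?

For classification with VC dimension $d$, we determine the trade-off between oracle calls and target data. Attaining the strong modulus rate takes exponentially many calls, and with fewer the source may be of no use at all. With $d^2$ times more target data, polynomially many calls suffice, and this factor is optimal up to logarithms. The efficient learner is improper, and we show that it has to be. If one-way permutations exist, essentially the same gap appears for explicit classes with polynomial-time ERM.

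## 1 Introduction

In supervised transfer learning, a learner receives labeled samples from a source $P$ and a target $Q$, and is evaluated under $Q$. Hanneke and Kpotufe (2024) identified a way in which the two samples complement each other. The target sample rules out hypotheses that are clearly bad under $Q$, and a larger source sample chooses among those that remain. They called this *strong transfer* and gave a procedure that adapts to it.

Their procedure minimizes source risk subject to a constraint on target risk. They observe that this is tractable for linear regression, and Deng and Kpotufe (2025) give an efficient method for convex losses. However, Theorem 5 of Hanneke and Kpotufe (2024) shows that convex problems never exhibit strong transfer. The efficient procedures therefore apply only where the phenomenon is absent.

Nonconvex learning can be hard for reasons unrelated to transfer. To isolate the cost of transfer, we grant the learner a solver for the ordinary learning problem and ask:

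> *If weighted ERM over a class is easy, is strong transfer easy? If not, how much additional target data makes it easy?*

The first answer is no. The hypothesis we want can be slightly worse than its competitors on the part of $Q$ that the data resolve, and much worse under $P$ than hypotheses that $Q$ rejects. It is then hard to find any weighting that selects it.

One might expect the additional data to depend on how fine a distinction the source is asked to draw. For proper learners it does. For improper learners, the cost is a factor that depends only on the VC dimension.

**Formal Overview of Results.** Let $\mathcal H$ be a class of binary classifiers of VC dimension at most $d$, and let $\mathcal E_Q$ denote excess target risk. The strong modulus $\delta(a,b)$ is the worst target excess risk among hypotheses that are $b$-optimal under $P$ within $\{h\in\mathcal H:\mathcal E_Q(h)\le a\}$. Write $\epsilon_\mu\asymp\sqrt{d/n_\mu}$ for the usual rate from $n_\mu$ samples. We study guarantees of the form

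$$\mathcal E_Q(\hat h)\le\min\{\epsilon_Q,\ \delta(a,\epsilon_P)\},\tag{1}$$

and call $a$ the *resolution*. Resolution $1$ is the weak modulus rate, which needs only two ERM calls. Resolution $a\asymp\epsilon_Q$ is the strong modulus rate.

- **An algorithm for every resolution** (Theorem 1). For any $a\gtrsim\epsilon_Q$, the guarantee (1) is achievable with
$$O(\epsilon_Q^{-2})+(2/a)^{O(d\epsilon_Q/a)}$$
oracle calls, without knowledge of the modulus. The main step is a dichotomy. Either boosting finds a classifier that beats all of $\mathcal H$ under $Q$, or it finds weights on the target sample under which excess risk is, up to constants, disagreement with the target ERM. In the second case the risk constraint can be replaced by a few random hard constraints.

- **A matching lower bound** (Theorem 2). For $\epsilon_Q\log(1/a)\lesssim a\lesssim\min\{1,d\epsilon_Q\}$, every learner needs $(1/a)^{\Omega(d\epsilon_Q/a)}$ calls. At $a\asymp\epsilon_Q$ it needs $2^{\Omega(d)}$ calls. With fewer calls it suffers excess risk $\Omega(\epsilon_Q)$ on a problem with $\delta(a,\epsilon_P)=0$. Thus resolution $a$ costs $O(d/a^2)$ target samples statistically, but $\tilde\Theta(d^3/a^2)$ with polynomially many calls. Under a Bernstein condition with exponent $\beta$, the ratio between the two is $d^{2-\beta}$ up to logarithms.

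- **Improperness is necessary** (Theorem 3). A proper learner making $2^{o(d)}$ calls cannot guarantee even resolution $1/10$, however large the target sample, once the source sample is larger still.

- **Explicit classes** (Theorem 4). Assuming one-way permutations, the exponent $3$ is also optimal for polynomial-time learners, on explicitly described classes with polynomial-time weighted ERM.

**Other Related Works.** Robust validation (Hanneke and Kpotufe, 2019) and the method of Deng and Kpotufe (2025) attain weak modulus rates efficiently. Chen and Feng (2026) analyze reweighting of source and target for support vector machines, and prove a limitation of that family of outputs. We know of no previous computational lower bound for the strong modulus, nor of an oracle-efficient algorithm achieving (1) on all problems for some $a<1$.

Lagrangian methods for constrained learning return mixtures of hypotheses or rely on approximate convexity (Agarwal et al., 2018; Chamon et al., 2021). This does not suffice here, because the modulus says nothing about a mixture that meets the constraint only on average.

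Our dichotomy is a localized, finite-sample relative of the hard-core lemma with optimal density (Impagliazzo, 1995; Holenstein, 2005). Its proof follows the known connections between that lemma, boosting and multiaccuracy (Klivans and Servedio, 2003; Feldman, 2010; Casacuberta et al., 2025). Generalization is handled by contraction, as in Koltchinskii and Panchenko (2002). The random constraints combine $\epsilon$-nets (Haussler and Welzl, 1987) with the idea of resampling until no outlier is drawn (Fischler and Bolles, 1981).

Lower bounds for ERM oracles are known in other learning problems (Hazan and Koren, 2016; Okoroafor, 2026; Wu, 2026). Doron-Arad et al. (2024) show for matroids that one linear constraint can make easy linear optimization hard. Shalev-Shwartz et al. (2012) use one-way permutations to trade samples against time.

## 2 Preliminaries

### 2.1 Basic Definitions

Let $\mathcal H$ be a class of functions $\mathcal X\to\{\pm1\}$ with VC dimension at most $d\ge1$, satisfying the usual measurability conditions. For $\mu\in\{P,Q\}$ and any classifier $h$, let $R_\mu(h)=\mu(h(X)\ne Y)$, and define

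$$\mathcal E_\mu(h;\mathcal H')=R_\mu(h)-\inf_{\mathcal H'}R_\mu,\qquad \mathcal E_\mu(h)=\mathcal E_\mu(h;\mathcal H),\qquad \mathcal H_\mu(r)=\{h\in\mathcal H:\mathcal E_\mu(h)\le r\}.$$

A classifier outside $\mathcal H$ may have negative excess risk. The learner receives independent samples $S_P\sim P^{n_P}$ and $S_Q\sim Q^{n_Q}$, and $\hat R_P$ is the empirical source risk. We write $z_+=\max\{z,0\}$ and $z_-=\max\{-z,0\}$. The letters $c,C$ denote positive universal constants.

**Definition 1 (Strong modulus; Hanneke and Kpotufe, 2024).** For $a,b>0$,
$$\delta(a,b)=\sup\{\mathcal E_Q(h):h\in\mathcal H_Q(a),\ \mathcal E_P(h;\mathcal H_Q(a))\le b\}.$$

The modulus is nondecreasing in both arguments (their Proposition 3), and $\delta(1,\cdot)$ is their weak modulus.

**Definition 2 (Bernstein condition).** For $C_Q\ge1$ and $\beta\in[0,1]$, we say that $Q$ satisfies BCC$(C_Q,\beta)$ if $Q_X(h\ne h')\le C_Qr^\beta$ for all $r>0$ and all $h,h'\in\mathcal H_Q(r)$.

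Every $Q$ satisfies BCC$(1,0)$. Fix $\tau\in(0,1/10]$ and a sufficiently large universal constant $C_1$, and set

$$\epsilon_Q=C_1\left(C_Q\,\frac{d\ell+\log(1/\tau)}{n_Q}\right)^{\frac1{2-\beta}},\qquad \ell=\begin{cases}1&\text{if }\beta=0,\\ \log(2n_Q)&\text{if }\beta>0.\end{cases}\tag{2}$$

By the standard bounds for ERM (Massart and Nédélec, 2006; Koltchinskii, 2006), any ERM on $n_Q/3$ target points has excess risk at most $\epsilon_Q/100$ with probability at least $1-\tau$.

**Definition 3 (Source rate).** A number $\epsilon_P>0$ is a *source rate at resolution $a$* if, with probability at least $1-\tau$, every minimizer $h$ of $\hat R_P$ over $\mathcal H_Q(a)$ satisfies $\mathcal E_P(h;\mathcal H_Q(a))\le\epsilon_P$.

By uniform convergence, $C\sqrt{(d+\log(1/\tau))/n_P}$ is always a source rate. The usual fast rates qualify when $P$ satisfies a Bernstein condition over $\mathcal H_Q(a)$. Our algorithm does not need to know $\epsilon_P$.

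### 2.2 Oracle Learners

**Definition 4.** A *weighted ERM oracle* for $\mathcal H$ takes a finitely supported $w:\mathcal X\to\mathbb R$ and returns a maximizer of $\sum_xw(x)h(x)$ over $h\in\mathcal H$. An *oracle learner* knows $\mathcal X$ and the numerical parameters, receives the samples, and accesses $\mathcal H$ only through such an oracle. It may be randomized, and must work for every tie-breaking rule. It is *proper* if its output always lies in $\mathcal H$.

One call minimizes any weighted classification error on any finite dataset. Our lower bounds allow the oracle to reveal the entire function it returns, and allow the learner unlimited computation between calls.

## 3 Oracle-Efficient Rates in Terms of the Strong Modulus

We state the guarantee first. Section 3.1 establishes the dichotomy, and Section 3.2 uses it to prove the theorem.

**Theorem 1 (Upper bound).** Suppose $Q$ satisfies BCC$(C_Q,\beta)$. Let $32\epsilon_Q\le a\le1$, and let $\epsilon_P$ be a source rate at resolution $a$. Given $d,\tau,a$ and $\epsilon_Q$, Algorithm 2 makes at most
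$$C\epsilon_Q^{-2}+C\,(2/a)^{Cd\epsilon_Q/a}\log(1/\tau)$$
oracle calls. With probability at least $1-5\tau$, it returns a deterministic classifier with
$$\mathcal E_Q(\hat h)\le\min\{\epsilon_Q,\ \delta(a,\epsilon_P)\}.$$

The remaining computation is polynomial in the sample sizes and the number of calls. Taking $a=32d\epsilon_Q$ gives the following.

**Corollary 1.** If $32d\epsilon_Q\le1$, the rate $\min\{\epsilon_Q,\delta(32d\epsilon_Q,\epsilon_P)\}$ is achievable with $\mathrm{poly}(1/\epsilon_Q)\log(1/\tau)$ calls. In particular, for $\beta=0$, the strong modulus rate for $n_Q$ target samples is achievable efficiently from $(32d)^2n_Q$ target samples.

### 3.1 Beating the Class or Reweighting the Sample

Write $\epsilon=\epsilon_Q$. Split $S_Q$ into parts $S_0,S_1,S_2$ of size $n=n_Q/3$, which we take to be an integer. Let $\mathbb E$ denote expectation under $Q$, and let $\hat{\mathbb E}_i$ denote the average over $S_i$. Let $h_0$ be an ERM on $S_0$, and put
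$$Z=Yh_0(X),\qquad D_h(x)=\mathbf 1\{h(x)\ne h_0(x)\}.$$
Every classifier $h$ satisfies $R_Q(h)-R_Q(h_0)=\mathbb E[ZD_h]$. For $h\in\mathcal H$, define
$$u_h=\mathcal E_Q(h)+\epsilon,\qquad \hat u_h=\hat{\mathbb E}_1[ZD_h]+\epsilon.$$

The following deviation bound does not depend on the number of hypotheses being combined. It is proved in Appendix A.

**Lemma 1.** Condition on $h_0$. Let $(D_j)_{j\in\mathcal J}$ be a fixed family of $\{0,1\}$-valued functions of VC dimension at most $d$. Let numbers $u_j\ge\epsilon$ satisfy $\mathbb ED_j\le C_Q\epsilon^{\beta-2}u_j^2$. With probability at least $1-\tau$ over $n$ fresh target points, every finite real combination $f=\sum_jc_jD_j$ satisfies
$$\big|(\mathbb E-\hat{\mathbb E})[Zf_+]\big|\le\frac1{100}\sum_j|c_j|u_j.$$

Suppose $\mathcal E_Q(h_0)\le\epsilon/100$. Then $h$ and $h_0$ both lie in $\mathcal H_Q(u_h)$, so
$$\mathbb ED_h\le C_Qu_h^\beta\le C_Q\epsilon^{\beta-2}u_h^2.\tag{3}$$
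Let $\Omega$ be the event that $\mathcal E_Q(h_0)\le\epsilon/100$ and that the conclusion of Lemma 1 holds on $S_1$ for $(D_h,u_h)_{h\in\mathcal H}$. It has probability at least $1-2\tau$. Taking $f=D_h$ shows that, on $\Omega$,
$$0.98\,u_h\le\hat u_h\le1.02\,u_h\qquad\text{for all }h\in\mathcal H.\tag{4}$$

**Algorithm 1.** Set $\eta=\epsilon/8$, $T=\lceil\eta^{-2}\rceil$ and $F_0\equiv0$.

1. For $t=1,\dots,T$, let $\nu_t(x)=\min\{1,\eta F_{t-1}(x)_-\}$, and look for $h_t\in\mathcal H$ and $\xi_t\in\{\pm1\}$ such that
$$\xi_t\,\hat{\mathbb E}_1[(\nu_t-Z)D_{h_t}]>\hat u_{h_t}/2.$$
If there are none, stop and return the weight function $\nu=\nu_t$. Otherwise set $F_t=F_{t-1}+\xi_tD_{h_t}$.
2. If all $T$ rounds are completed, let $v=\frac1T\sum_t\hat u_{h_t}$. For $j=1,\dots,T$, put $I_j=\mathbf 1\{F_T\ge j\}$ and $v_j=2v\sqrt{T/j}$. Choose $\hat\jmath$ minimizing $\hat{\mathbb E}_2[ZI_j]+v_j/100$, and return the classifier $h_0\cdot(1-2I_{\hat\jmath})$.

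Since $D_h=(1-hh_0)/2$, both sides of the inequality in Step 1 are affine in $h$ for each sign $\xi_t$. A round therefore takes two oracle calls.

**Proposition 1 (Dichotomy).** If Algorithm 1 returns a weight function $\nu:\mathcal X\to[0,1]$, then
$$\tfrac12\hat u_h\le\hat{\mathbb E}_1[\nu D_h]+\epsilon\le\tfrac32\hat u_h\qquad\text{for all }h\in\mathcal H.\tag{5}$$
If it reaches Step 2 and $\Omega$ holds, then with probability at least $1-\tau$ over $S_2$, the returned classifier has negative excess target risk.

*Proof.* Inequality (5) is the stopping condition, rewritten using $\hat{\mathbb E}_1[ZD_h]=\hat u_h-\epsilon$. Suppose now that Step 2 is reached and $\Omega$ holds. Put $f=F_T/T$ and $\bar u=\frac1T\sum_tu_{h_t}\ge\epsilon$. By (4), $0.98\bar u\le v\le1.02\bar u$.

*Progress on the sample.* Define $\psi$ by $\psi(0)=0$ and $\psi'(z)=-\min\{1,\eta z_-\}$. Then $\psi'$ is $\eta$-Lipschitz and $\psi(z)\ge z_--1/(2\eta)$. The potential $\Phi(F)=\hat{\mathbb E}_1[ZF+\psi(F)]$ has $\Phi(F_0)=0$ and
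$$\Phi(F_t)-\Phi(F_{t-1})\le\xi_t\,\hat{\mathbb E}_1[(Z-\nu_t)D_{h_t}]+\frac\eta2\le-\frac{\hat u_{h_t}}2+\frac\eta2.$$
Pointwise, $ZF_+\le ZF+F_-\le ZF+\psi(F)+1/(2\eta)$. Summing over the rounds gives
$$\hat{\mathbb E}_1[Zf_+]\le\frac{\Phi(F_T)}T+\frac1{2\eta T}\le-\frac v2+\eta.$$

*Generalization.* By the definition of $\Omega$,
$$\mathbb E[Zf_+]\le-0.49\,\bar u+\frac{\bar u}8+\frac{\bar u}{100}\le-\frac{\bar u}3.$$

*Rounding.* The function $F_T$ is integer-valued and at most $T$, so $f_+=\frac1T\sum_jI_j$. By Markov's inequality, (3) and the concavity of $z\mapsto z^\beta$,
$$\mathbb EI_j\le\frac1j\sum_t\mathbb ED_{h_t}\le\frac Tj\,C_Q\bar u^\beta\le C_Q\epsilon^{\beta-2}v_j^2.$$
The $I_j$ are nested and independent of $S_2$, and $v_j\ge\epsilon$. Lemma 1 therefore gives $|(\mathbb E-\hat{\mathbb E}_2)[ZI_j]|\le v_j/100$ for all $j$, with probability at least $1-\tau$. We have $\frac1T\sum_jv_j\le4v$, so bounding a minimum by an average yields
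$$\mathbb E[ZI_{\hat\jmath}]\le\min_j\Big(\mathbb E[ZI_j]+\frac{v_j}{50}\Big)\le-\frac{\bar u}3+\frac{4v}{50}\le-\frac{\bar u}4.$$
The returned classifier has excess risk $\mathcal E_Q(h_0)+\mathbb E[ZI_{\hat\jmath}]\le\epsilon/100-\epsilon/4<0$. ∎

### 3.2 Source ERM with Random Anchors

Under (5), a hypothesis that is good for $Q$ rarely disagrees with $h_0$ on points drawn according to $\nu$, while a bad one disagrees often. We draw a few such points, called *anchors*, and force the source ERM to agree with $h_0$ on them.

**Algorithm 2.** Compute $h_0$ and run Algorithm 1. If it returns a classifier, output that classifier. Otherwise let
$$m=\left\lceil\frac{64d}a\log_2\frac{104}a\right\rceil,\qquad J=\left\lceil2e^{4\epsilon m}\log(1/\tau)\right\rceil.$$

1. Run $J$ independent trials. In each, draw $m$ points uniformly from $S_1$ with replacement, and keep each drawn point $x$ with probability $\nu(x)$. Call the oracle to minimize $\hat R_P(h)+2\sum_{x\text{ kept}}D_h(x)$.
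2. Among $h_0$ and the answers $h$ with $\hat u_h\le a/2$, let $g$ minimize $\hat R_P$.
3. Output $g$ if $\hat u_g\le3\epsilon/2$. Otherwise output $h_0$.

Step 3 is the robust validation rule of Hanneke and Kpotufe (2019).

*Proof of Theorem 1.* The algorithm makes at most $1+2T+J$ calls, which gives the stated count. Assume that $\Omega$ and the event in Definition 3 hold. If Algorithm 1 returns a classifier, Proposition 1 proves the claim. So suppose that it returns $\nu$.

*Validation.* If Step 3 accepts $g$, then (4) gives $\mathcal E_Q(g)\le\epsilon$. If it rejects $g$, then (4) gives $\mathcal E_Q(g)>0.4\epsilon>\mathcal E_Q(h_0)$. In both cases,
$$\mathcal E_Q(\hat h)\le\min\{\epsilon,\mathcal E_Q(g)\}.$$
We may therefore assume $\delta(a,\epsilon_P)\le\epsilon$, and it remains to show that $\mathcal E_Q(g)\le\delta(a,\epsilon_P)$.

Let $h^\circ$ minimize $\hat R_P$ over $\mathcal H_Q(a)$. A minimizer exists because $\hat R_P$ takes finitely many values. By Definitions 1 and 3, every such minimizer has excess target risk at most $\delta(a,\epsilon_P)$. In particular, $u_{h^\circ}\le2\epsilon$.

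*One trial.* Condition on the samples, and represent a discarded draw by a dummy point at which every $D_h$ vanishes. The $m$ draws are then i.i.d., and each lands in $\{D_h=1\}$ with probability $\hat{\mathbb E}_1[\nu D_h]$.

For $h^\circ$, this probability is at most $3\epsilon$ by (4) and (5). Since $\epsilon\le1/32$, all draws avoid $\{D_{h^\circ}=1\}$ with probability at least $(1-3\epsilon)^m\ge e^{-4\epsilon m}$.

Conditionally on this event, the draws are still i.i.d. If $\hat u_h>a/2$, then by (5) a conditioned draw lands in $\{D_h=1\}$ with probability greater than
$$a/4-\epsilon-3\epsilon\ge a/8.$$
We now use the $\epsilon$-net theorem in the form of Blumer et al. (1989): for a family of sets of VC dimension at most $d$, with probability at least $1/2$, a sample of size at least $(8d/r)\log_2(13/r)$ meets every set in the family of probability greater than $r$. We take $r=a/8$.

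It follows that, with probability at least $e^{-4\epsilon m}/2$, the hypothesis $h^\circ$ agrees with $h_0$ on every anchor, while every $h$ with $\hat u_h>a/2$ disagrees on some anchor. Call such a trial *good*. In a good trial, $h^\circ$ has objective value $\hat R_P(h^\circ)\le1$, and any disagreement costs at least $2$. The oracle's answer $h$ therefore satisfies $\hat u_h\le a/2$ and $\hat R_P(h)\le\hat R_P(h^\circ)$.

*Conclusion.* Some trial is good with probability at least $1-\tau$, and then $\hat R_P(g)\le\hat R_P(h^\circ)$. Also $\hat u_g\le a/2$, so $g\in\mathcal H_Q(a)$ by (4). Thus $g$ itself minimizes $\hat R_P$ over $\mathcal H_Q(a)$, which gives $\mathcal E_Q(g)\le\delta(a,\epsilon_P)$. The failure probabilities sum to at most $5\tau$. ∎

**Remark 1 (The role of the pivot).** Suppose some $h'$ lies in $\mathcal H_Q(\epsilon)\cap\mathcal H_P(\epsilon_P)$, as happens when $\epsilon$ exceeds the *lower pivot* of Hanneke and Kpotufe (2024). Assume that $\Omega$ holds and that $|\hat R_P-R_P|\le\epsilon_P/2$ on $\mathcal H$. One call finds a minimizer $g$ of $\hat u_h/\epsilon+\hat R_P(h)/\epsilon_P$. Comparing $g$ with $h'$ gives
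$$0.98\,\mathcal E_Q(g)/\epsilon+\mathcal E_P(g)/\epsilon_P\le3.06,$$
and hence $\mathcal E_Q(g)\le\delta(4\epsilon,4\epsilon_P)$. The computational difficulty therefore arises only below the pivot, where the target rejects all of the source's best hypotheses.

## 4 Lower Bounds for Efficient Strong Transfer

The proofs for this section are in Appendix B. Throughout, let
$$\epsilon_*=\left(\frac d{24\,n_Q}\right)^{\frac1{2-\beta}}.$$
For fixed $\tau$ and $C_Q$, this equals $\epsilon_Q$ up to a constant when $\beta=0$, and up to a logarithm otherwise.

### 4.1 General Learners

**Theorem 2 (Lower bound).** Let $\beta\in[0,1]$ and $\epsilon_*\le a\le\min\{1,d\epsilon_*\}/256$. Define
$$M=\exp\left(\frac d{384}\min\Big\{1,\ \frac{\epsilon_*}a\log\frac1a\Big\}\right).$$
For any $n_P$ and any oracle learner making at most $N$ calls, there exist a class of VC dimension at most $d$, an oracle for it, and a pair $(P,Q)$ with $Q$ satisfying BCC$(18,\beta)$, such that

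- $\delta(a,\epsilon_*/40)=0$;
- $\mathcal E_Q(\hat h)\ge\epsilon_*/16$ with probability at least $1-(2N+1)/M$.

On these problems, an unrestricted learner with $\epsilon_Q\le a/32$ and enough source data has excess risk at most zero. An efficient learner does no better than the target-only rate. Together, Theorems 1 and 2 determine the trade-off.

**Corollary 2 (Calls versus target samples).** Take $C_Q=1$, $\beta=0$, $\tau=1/10$ and $\epsilon_P=C\sqrt{d/n_P}$. Suppose $a\le1/256$, $n_P\ge Cn_Q$, and
$$n_Q=\frac{d^3}{K^2a^2}\qquad\text{with}\qquad C\le K\le\frac{cd}{\log(1/a)}.$$
Let $N^*$ be the least number of calls with which an oracle learner can guarantee $\mathcal E_Q(\hat h)\le\delta(a,\epsilon_P)$, with probability at least $1/2$, on all problems of VC dimension at most $d$. Then
$$(1/a)^{cK}\le N^*\le(1/a)^{CK}+C(d/a)^2.$$

*Proof.* Both $d\epsilon_Q/a$ and $d\epsilon_*/a$ are of order $K$, so the range of $K$ ensures the hypotheses of Theorems 1 and 2. Theorem 1 gives the upper bound. For the lower bound, $n_P\ge Cn_Q$ gives $\epsilon_P\le\epsilon_*/40$. Theorem 2 then forces $2N^*+1\ge M/2$, and $M=(1/a)^{\Theta(K)}$. ∎

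When $a=d^{-\Theta(1)}$, the polynomial regime is thus exactly $n_Q=\Omega(d^3/a^2)$. When $a$ is a small constant, it is $n_Q=\Omega(d^3/\log^2d)$.

### 4.2 Proper Learners

Our learner leaves $\mathcal H$ only when Algorithm 1 reaches Step 2. The next result shows that leaving the class is unavoidable.

**Theorem 3 (Proper learners).** Let $\beta=0$, $d\ge32$ and $n_Q\ge d^3$. For any $n_P$ and any proper oracle learner making at most $N$ calls, there exist a class of VC dimension at most $d$, an oracle for it, and a pair $(P,Q)$ such that

- $\delta(1/10,\epsilon_*/10)=0$;
- $\mathcal E_Q(\hat h)\ge\epsilon_*/16$ with probability at least $1-(2N+1)2^{-d/96}$.

There is no upper limit on $n_Q$ in this statement. By contrast, Algorithm 2 reaches resolution $1/10$ with $O(d^3)$ target samples and $O(d^2)$ calls, for constant $\tau$.

### 4.3 Explicit Classes

We finally give the learner a complete description of the class, and limit its running time instead of its calls.

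**Theorem 4 (Polynomial-time learners).** Assume there is a one-way permutation secure against polynomial-size circuits. Let $\beta=0$ and fix $\alpha\in(0,1/2)$. There is a family of classes, with a size parameter $d$ ranging over large powers of two, that has the following properties.

1. Each class has VC dimension at most $d$, a domain of size $O(d)$, and a description of length $\mathrm{poly}(d)$. A single polynomial-time algorithm solves weighted ERM given the description.
2. Fix any polynomial-time learner that is given the description, and sample sizes $n_P$ and $n_Q\ge d$ bounded by a polynomial in $d$. For all large $d$, some class in the family and some pair $(P,Q)$ satisfy
$$\delta\big(\tfrac15,\tfrac1{2d}\big)\le d^{\alpha-1}\qquad\text{and}\qquad\mathbb P\big(\mathcal E_Q(\hat h)\ge\epsilon_*/8\big)\ge0.9.$$

To compare with Theorem 1, take $n_P=Cd^3$, so that $\epsilon_P\le1/(2d)$. On these problems, excess risk $d^{\alpha-1}$ is achievable from $O(d)$ target samples with unlimited time, and from $O(d^3)$ target samples in polynomial time. With $d^{3-4\alpha}$ target samples, every polynomial-time learner misses it by a factor $\Omega(d^\alpha)$.

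## 5 Final Remarks

*Unknown noise.* Without noise conditions, Algorithm 2 needs no distributional knowledge. Its fast-rate version takes $(C_Q,\beta)$ as input through $\epsilon_Q$. The confidence sets of Hanneke and Kpotufe (2024) adapt to these parameters, and we have not established such adaptivity here.

*The finest resolutions.* For $\beta=0$ and $\epsilon_Q\lesssim a\lesssim\epsilon_Q\log(1/a)$, our bounds place the number of calls between $2^{\Omega(d)}$ and $(1/a)^{O(d\epsilon_Q/a)}$. The exponents differ by at most a logarithmic factor.

*Other losses.* Binary labels let us write excess risk as a linear function of a disagreement indicator. It is open whether a similar dichotomy holds for nonconvex regression.

## Appendix A: The Deviation Bound

*Proof of Lemma 1.* The empirical process inequalities used here can be found in Boucheron et al. (2013). Let $\mathcal G$ be the absolutely convex hull of $\{D_j/u_j\}$. Since $z\mapsto z_+$ is positively homogeneous, it suffices to show that
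$$\Delta:=\sup_{g\in\mathcal G}\big|(\mathbb E-\hat{\mathbb E})[Zg_+]\big|\le\frac1{100}.$$
Every $g\in\mathcal G$ satisfies $|g|\le B:=1/\epsilon$ and $\mathbb Eg^2\le V:=C_Q\epsilon^{\beta-2}$. By Talagrand's inequality, with probability at least $1-\tau$,
$$\Delta\le2\,\mathbb E\Delta+C\sqrt{\frac{V\log(1/\tau)}n}+C\,\frac{B\log(1/\tau)}n.$$

Let $\zeta_i$ be independent random signs, and put
$$\mathfrak R=\mathbb E\sup_j\frac1{u_j}\Big|\frac1n\sum_i\zeta_iD_j(X_i)\Big|.$$
The maps $z\mapsto Z_iz_+$ are $1$-Lipschitz and vanish at $0$. Passing to the absolutely convex hull does not change a Rademacher average. Symmetrization and contraction therefore give $\mathbb E\Delta\le4\mathfrak R$.

If $\beta=0$, the Rademacher bound for VC classes gives $\mathfrak R\le CB\sqrt{d/n}\le C\sqrt{Vd/n}$.

Suppose $\beta>0$. The $D_j$ have at most $(n+1)^d$ traces on the sample, and for each trace only the infimum of the corresponding $u_j$ matters. Put $\Lambda=\log(2(n+1)^d)$. Massart's finite class lemma and Jensen's inequality give
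$$\mathfrak R^2\le\frac{2\Lambda}n\,\mathbb E\sup_j\frac{\hat{\mathbb E}D_j}{u_j^2}\le\frac{2\Lambda}n\,(V+2B\mathfrak R),$$
where the last step is symmetrization. Hence $\mathfrak R\le\sqrt{2V\Lambda/n}+4B\Lambda/n$.

In both cases $\Delta\le C(\sqrt{V\theta}+B\theta)$, with $\theta=(d\ell+\log(1/\tau))/n$. By (2) and $\epsilon\le1$, we have $B\theta\le V\theta\le3/C_1$. Taking $C_1$ large completes the proof. ∎

## Appendix B: Lower Bounds

### B.1 A Common Construction

Let $k=\lfloor d/2\rfloor\ge d/3$. The domain is a disjoint union $\mathcal X_1\cup\mathcal X_2\cup\{x_0\}$, where $|\mathcal X_2|=k$ and $|\mathcal X_1|=q$ is chosen separately in each proof. For $A\subset\mathcal X_1$ and $\sigma\in\{\pm1\}^{\mathcal X_2}$, let $h_{A,\sigma}$ equal $+1$ on $A\cup\{x_0\}$, equal $-1$ on $\mathcal X_1\setminus A$, and equal $\sigma$ on $\mathcal X_2$.

- *Distribution $P$.* It is uniform on $\mathcal X_1$, with label $+1$.
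- *Distribution $Q_{\sigma^*}$.* Mass $1/2$ is uniform on $\mathcal X_1$, with label $-1$. Mass $\epsilon_*^\beta/2$ is uniform on $\mathcal X_2$, with $\mathbb E[Y\mid X=x]=\epsilon_*^{1-\beta}\sigma^*(x)$. The remaining mass is at $x_0$, with label $+1$.

Let $R_0$ be the Bayes risk of $Q=Q_{\sigma^*}$, and let $\mathrm{dist}$ be Hamming distance. Then
$$R_P(h_{A,\sigma})=1-\frac{|A|}q,\qquad R_Q(h_{A,\sigma})=R_0+\frac{|A|}{2q}+\frac{\epsilon_*}{2k}\,\mathrm{dist}(\sigma,\sigma^*).\tag{6}$$
Call $\sigma$ *far* if $\mathrm{dist}(\sigma,\sigma^*)\ge k/4$, and call a classifier far if its restriction to $\mathcal X_2$ is far. Every far classifier, proper or not, has target risk at least $R_0+\epsilon_*/8$.

**Lemma 2.** Let $\sigma^*$ be uniform and $S_Q\sim Q_{\sigma^*}^{n_Q}$. Let $\hat\sigma$ be a function of $S_Q$ and of randomness independent of $(\sigma^*,S_Q)$. Then $\hat\sigma$ is far with probability at least $1-e^{-k/32}$.

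*Proof.* Let $\mathbb P_0$ be the experiment in which the labels on $\mathcal X_2$ are fair coins instead. Under $\mathbb P_0$, the estimate $\hat\sigma$ is independent of $\sigma^*$. By Hoeffding's inequality, it fails to be far with probability at most $e^{-k/8}$.

The likelihood ratio of the actual experiment to $\mathbb P_0$ is $\prod_{i:X_i\in\mathcal X_2}\big(1+\epsilon_*^{1-\beta}\sigma^*(X_i)Y_i\big)$. Its second moment under $\mathbb P_0$ is
$$\big(1+\epsilon_*^{2-\beta}/2\big)^{n_Q}\le e^{d/48}\le e^{k/16}.$$
By Cauchy–Schwarz, the failure probability is at most $(e^{k/16}e^{-k/8})^{1/2}=e^{-k/32}$. ∎

Let $\mathcal A$ be a family of subsets of $\mathcal X_1$. Let $U\subset\mathcal X_1$ be a random set, independent of $\sigma^*$, the samples and the learner's randomness. Define
$$\mathcal H=\{h_{A,\sigma}:A\in\mathcal A,\ \sigma\text{ far}\}\cup\{h^\star\},\qquad h^\star=h_{U,\sigma^*}.\tag{7}$$
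We write $w(A)=\sum_{x\in A}w(x)$.

**Lemma 3.** Suppose $\mathbb P\big(w(U)>\max_{A\in\mathcal A}w(A)\big)\le p$ for every fixed $w$. For any learner making at most $N$ calls, there exist values of $(U,\sigma^*)$ and an oracle for the class (7) such that the output is far with probability at least $1-Np-(N+1)e^{-k/32}$.

*Proof.* Up to an additive constant, a query $w$ gives $h_{A,\sigma}$ the value $2w(A)+\sum_{x\in\mathcal X_2}w(x)\sigma(x)$. Define the *reference answer* to $w$ as $h_{A(w),\sigma(w)}$, where $A(w)$ maximizes $w(A)$ over $\mathcal A$ and $\sigma(w)$ is the sign of $w$ on $\mathcal X_2$. Ties are broken by a fixed rule.

The reference answer does not depend on $(U,\sigma^*)$. It is a valid answer for the class (7) whenever
$$\sigma(w)\text{ is far}\qquad\text{and}\qquad w(U)\le w(A(w)).\tag{8}$$
Let the oracle return the reference answer whenever it is valid, and any maximizer otherwise.

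Draw $\sigma^*$ uniformly and run the learner with reference answers only. In this run, each query is independent of $U$, and Lemma 2 applies to each $\sigma(w)$ and to the output. With probability at least $1-Np-(N+1)e^{-k/32}$, every query satisfies (8) and the output is far. On that event, the run with the actual oracle is identical. Averaging over $(U,\sigma^*)$ gives the required values. ∎

### B.2 Proof of Theorem 2

Take $q=\lfloor k/(2a)\rfloor\ge k/(4a)$ and $s=\lfloor q\epsilon_*/16\rfloor$. The assumptions on $a$ give
$$\frac{q\epsilon_*}{16}\ge\frac{d\epsilon_*}{192a}>1\qquad\text{and}\qquad 2s\le\frac{k\epsilon_*}{16a}<k\le q.$$
In particular, $\epsilon_*/32\le s/q\le\epsilon_*/16$. Let $\mathcal A$ consist of all sets of size at most $s$ and all sets of size exactly $k$. Let $U$ be a uniformly random set of size $2s$. A set shattered by the class (7) has at most $k$ points in each of $\mathcal X_1$ and $\mathcal X_2$, and omits $x_0$. The VC dimension is therefore at most $d$.

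*Risks.* By (6), $R_Q(h^\star)\le R_0+\epsilon_*/16$, and every other $h=h_{A,\sigma}\in\mathcal H$ satisfies
$$R_Q(h)-R_Q(h^\star)\ge\frac{|A|}{2q}+\frac{\epsilon_*}{16}.\tag{9}$$
Thus $h^\star$ minimizes the target risk over $\mathcal H$, and every far classifier has excess risk at least $\epsilon_*/16$.

*The Bernstein condition.* By (9), every $h=h_{A,\sigma}\ne h^\star$ in $\mathcal H$ satisfies
$$Q_X(h\ne h^\star)\le\frac{|A|}{2q}+\frac{\epsilon_*}{16}+\frac{\epsilon_*^\beta}2\le\mathcal E_Q(h)+8\,\mathcal E_Q(h)^\beta\le9\,\mathcal E_Q(h)^\beta.$$
The triangle inequality gives BCC$(18,\beta)$.

*The modulus.* If $|A|=k$, then (9) gives $\mathcal E_Q(h_{A,\sigma})>a$. Every member of $\mathcal H_Q(a)$ other than $h^\star$ therefore has $|A|\le s$. Its source risk exceeds that of $h^\star$ by at least $s/q\ge\epsilon_*/32$. Hence $\delta(a,\epsilon_*/40)=0$.

*Hiding $U$.* Fix $w$, and let $W=\{x\in\mathcal X_1:w(x)>0\}$. Suppose $w(U)>\max_{A\in\mathcal A}w(A)$. Since $w(U\cap W)\ge w(U)$, we must have $|U\cap W|>s$. We must also have $|W|<k$, because otherwise some $k$-set $A$ with $U\cap W\subset A\subset W$ would satisfy $w(A)\ge w(U)$.

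For a fixed $W$ with $|W|<k$,
$$\mathbb P(|U\cap W|>s)\le\binom{2s}{s+1}\Big(\frac kq\Big)^{s+1}\le(16a)^{s+1}\le a^{d\epsilon_*/(384a)}\le\frac1M.$$
Here we used $16a\le\sqrt a$ and $s+1\ge d\epsilon_*/(192a)$. Also $e^{-k/32}\le e^{-d/96}\le1/M$. Lemma 3 with $p=1/M$ completes the proof. ∎

### B.3 Proof of Theorem 3

Divide $\mathcal X_1$ into $k$ blocks, each of size $\lceil8/(k\epsilon_*)\rceil$. Since $\epsilon_*\le1/d$, we have $8/\epsilon_*\le q\le9/\epsilon_*$. Put $r=\lfloor k/16\rfloor\ge k/32$. Let $\mathcal A$ contain two kinds of sets:

- *light* sets, which are unions of $r$ blocks with one point removed;
- *heavy* sets, which are unions of $8r$ blocks.

Let $U$ be a uniformly random union of $r$ blocks, and consider the class (7).

*VC dimension.* Consider a subset of $\mathcal X_1$ shattered by $\mathcal A\cup\{U\}$. It meets at most $8r$ blocks. Because at most one point is ever removed, it cannot have three points in one block, or two points in each of two blocks. Its size is therefore at most $8r+1\le k$, and the class has VC dimension at most $2k\le d$.

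*Risks and modulus.* By (6), a light hypothesis in $\mathcal H$ has target risk exceeding that of $h^\star$ by at least $\epsilon_*/8-1/(2q)\ge\epsilon_*/16$. For a heavy hypothesis, the difference is at least $7r/(2k)\ge7/64>1/10$. Thus $h^\star$ is optimal under $Q$, and $\mathcal H_Q(1/10)$ contains only $h^\star$ and light hypotheses. The latter have source risk $R_P(h^\star)+1/q$, and $1/q>\epsilon_*/10$. Hence $\delta(1/10,\epsilon_*/10)=0$.

*Hiding $U$.* Suppose $w(U)>\max_{A\in\mathcal A}w(A)$. Comparison with the light subsets of $U$ shows that every point of $U$ has positive weight, so each of its blocks has positive total weight. Comparison with the heavy supersets of $U$ shows that fewer than $8r$ blocks have positive total weight. For fixed $w$, this event has probability at most $(8r/k)^r\le2^{-r}\le2^{-d/96}$.

By Lemma 3, on some instance the output is far with probability at least $1-(2N+1)2^{-d/96}$. A far member of $\mathcal H$ differs from $h^\star$, so its excess risk is at least $\epsilon_*/16$. ∎

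### B.4 Proof of Theorem 4

We use the generator of Blum, Micali and Yao with the Goldreich–Levin predicate (Goldreich, 2001, Sections 2.5 and 3.4). Under our assumption, for even $\lambda$ and $k\le\mathrm{poly}(\lambda)$, it provides two polynomial-time maps: a permutation $\Pi$ of $\{0,1\}^\lambda$ and a function $G:\{0,1\}^\lambda\to\{\pm1\}^k$. For uniform $y$, polynomial-size circuits have negligible advantage in distinguishing $(\Pi(y),G(y))$ from a uniform pair.

Take $q=d=2k$, $\lambda=2\lceil d^{\alpha/3}\rceil$ and $s=\lambda(\lambda+4)$. For large $d$, we have $s\le d^\alpha<k$.

*Encoding $y$ as a set.* We hash prefixes, as in heavy-hitter search (Cormode and Muthukrishnan, 2005). To each nonempty binary string $\omega$ of length at most $\lambda$, assign a list $\phi(\omega)$ of $\lambda+4$ points of $\mathcal X_1$. Choose all entries uniformly and $k(\lambda+4)$-wise independently. A random polynomial over a binary field provides such a $\phi$, with polynomial description length and evaluation time.

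The probability that some $k$-set contains the lists of $k$ distinct strings is at most
$$2^{2k}\cdot2^{(\lambda+1)k}\cdot2^{-(\lambda+4)k}<1.$$
Fix a $\phi$ for which this does not happen. Let $U_y$ be the union of the lists of the nonempty prefixes of $y$, padded by a fixed rule to size exactly $s$.

*The classes.* The description $(\phi,z)$ specifies the class
$$\mathcal H_z=\{h_{A,\sigma}:|A|<s\text{ or }|A|=k,\ \sigma\text{ arbitrary}\}\cup\{h_{U_y,G(y)}\},\qquad y=\Pi^{-1}(z).$$
As in Section B.2, its VC dimension is at most $d$.

*Weighted ERM is easy.* Given $w$, sorting finds a maximizer over the first part of $\mathcal H_z$. The remaining hypothesis can be strictly better only if $w(U_y)>w(A)$ for every $A$ with $|A|<s$ or $|A|=k$. Let $W=\{x\in\mathcal X_1:w(x)>0\}$. Comparison with subsets of $U_y$ then forces $U_y\subset W$, and comparison with supersets forces $|W|<k$.

If $|W|<k$, search the binary tree of strings from the root, keeping only nodes $\omega$ with $\phi(\omega)\subset W$. By the choice of $\phi$, fewer than $k$ nodes are kept. If $U_y\subset W$, the search reaches $y$, which is recognized by testing $\Pi(y)=z$. If $y$ is found, return the better of $h_{U_y,G(y)}$ and the first maximizer. In all other cases, return the first maximizer. This solves weighted ERM exactly in polynomial time.

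*The modulus.* Let $Q=Q_{G(y)}$. The Bayes classifier $h_{\emptyset,G(y)}$ belongs to $\mathcal H_z$, so every far classifier has excess risk at least $\epsilon_*/8$. Hypotheses with $|A|=k$ have excess risk at least $1/4$. Within $\mathcal H_Q(1/5)$, the hypothesis $h_{U_y,G(y)}$ therefore minimizes the source risk by a margin of at least $1/d$. Hence
$$\delta\big(\tfrac15,\tfrac1{2d}\big)=\frac s{2d}\le d^{\alpha-1}.$$

*Hardness.* Consider the following test on a pair $(z,\sigma^*)$. It draws samples from $P$ and $Q_{\sigma^*}$, runs the learner with the description $(\phi,z)$, and accepts if the output is not far from $\sigma^*$. A polynomial-size circuit implements this test up to exponentially small sampling error.

If $(z,\sigma^*)$ is uniform, Lemma 2 bounds the acceptance probability by $e^{-k/32}$. The acceptance probability on $(\Pi(y),G(y))$ is therefore $o(1)$. For all large $d$, some $y$ thus makes the output far with probability at least $0.9$, and a far output has excess risk at least $\epsilon_*/8$. ∎
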